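# THE CRITICAL INERTIA OF THE SPECTRAL GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether good conditioning allows the inertial spectral gradient projection method to carry a constant inertial parameter larger than $1/3$. Consider gradients of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^n$, $n\ge2$. For every fixed ratio $L/\mu>1$ and fixed parameters of the method, the critical inertia is shown to be
$$\frac13+\sqrt{\frac{8\sigma}{27L}}+O\Big(\frac1L\Big)\qquad(L\to\infty),$$
where $\sigma$ is the line search constant. Neither leading term involves the condition number. For every inertia in $(1/3,1)$ we also construct symmetric positive definite $n\times n$ systems, of large norm and with condition number arbitrarily close to one, on which the error grows geometrically for $n$ iterations. For inertia at most $1/3$ the error never exceeds four times the larger starting error.

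*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C25.

*Key words and phrases.* Monotone map, critical inertia, spectral step, hyperplane projection, condition number.

## 1. Introduction

Our subject is the equation
$$F(x)=0,\tag{1.1}$$
in which $F:\mathbb R^n\to\mathbb R^n$ is continuous and *monotone*, meaning that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Among the easiest instances are those in which $F$ is the gradient of a $\mu$-strongly convex function and is $L$-Lipschitz. We write $\mathcal F^n_{\mu,L}$ for this class. When the condition number $L/\mu$ is close to one, a single gradient step of length $1/L$ removes almost all of the error.

Solodov and Svaiter [12] solved (1.1) by locating a trial point with a line search and then projecting onto a separating hyperplane through that point. Zhang and Zhou [13] generated the trial point with the spectral step of Barzilai and Borwein [4]. Minjibir and Salisu [10] added an inertial extrapolation and proved global convergence for Lipschitz monotone maps. For a constant inertial parameter $\lambda$, their hypotheses force $\lambda<1/3$, while their experiments succeed with $\lambda=0.4$.

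Inertial methods go back to Polyak [11], and the bound $1/3$ to Alvarez and Attouch [2]. For hybrid projection-proximal methods see Alvarez [1] and Alves, Eckstein, Geremia and Melo [3], where $1/3$ is again the bound for unrelaxed projections. Maulén, Fierro and Peypouquet [9] showed that contractivity of the underlying operators enlarges the admissible range of parameters. Cortild and Peypouquet [6] tested the sharpness of such conditions numerically on rotations. Rotations are far from being gradients, so one may expect the method of [10] to tolerate much more inertia on $\mathcal F^n_{\mu,L}$ when $L/\mu$ is near one.

The aim of this paper is to test that expectation. Let $\Lambda_n(\mu,L)$ be the supremum of those $\bar\lambda<1$ such that the method converges for every $\lambda\in[0,\bar\lambda]$, every $F\in\mathcal F^n_{\mu,L}$ and all starting points. Keeping the other parameters of the method fixed, we prove the following.

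1. For $n\ge2$ and every fixed $L/\mu>1$,
$$\Lambda_n(\mu,L)=\frac13+\sqrt{\frac{8\sigma}{27L}}+O\Big(\frac1L\Big)\qquad(L\to\infty).\tag{1.2}$$
Below a bound of this form the method converges linearly (Theorem 3.3). Above another bound of this form it can diverge from an open cone of starting pairs (Theorem 4.2).
2. On symmetric positive definite systems with condition number below any given $\kappa>1$ and unrestricted norm, the worst amplification of the error is at most $4$ if $\lambda\le1/3$. It is at least exponential in $n$ if $1/3<\lambda<1$ (Theorems 3.3 and 4.5).
3. If the spectral step is multiplied by a fixed factor in $(0,1)$, every $\lambda\in[0,1)$ becomes admissible once $L/\mu$ is close enough to one and $\mu$ is large enough (Proposition 3.4).

The cause of the instability is the accuracy of the spectral step. It puts the trial point $z$ so close to the solution that the *direction* of $F(z)$ is decided by small features of $F$. The projection then acts like a rotation, and inertia amplifies rotations.

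Our convergence proof starts from the energy of [2], with second differences retained as in [9]. The usual argument gains only $O(\sigma/L)$ over $1/3$ from cocoercivity; the square root in (1.2) comes from a different, piecewise quadratic, Lyapunov function. The idea of defeating a momentum method by a cycle is taken from work on the heavy ball method by Lessard, Recht and Packard [8] and, in rotationally symmetric form, by Goujaud, Taylor and Dieuleveut [7]. Those methods have fixed steps, whereas our examples must also reproduce the spectral quotient, the line search and the projection. To our knowledge, (1.2) and the linear examples are new.

## 2. Algorithm and mathematical preliminaries

We record two standard facts and then state the method. Throughout, $[t]_+=\max\{t,0\}$ and
$$\delta:=3\lambda-1.$$

### 2.1. Mathematical preliminaries

**Lemma 2.1** (Baillon–Haddad theorem and strong convexity; see [5]). *Let $F\in\mathcal F^n_{\mu,L}$ and $F(x^*)=0$. Then $F-\mu I$ is monotone and $(L-\mu)$-Lipschitz, and*
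$$\langle F(x),x-x^*\rangle\ge\max\Big\{\mu\|x-x^*\|^2,\ \frac1L\|F(x)\|^2\Big\}\quad\text{for all }x.\tag{2.1}$$

**Lemma 2.2.** *If $0<b<1$ and $0\le\lambda\le1$, both roots of $\zeta^2-b(1+\lambda)\zeta+b\lambda$ lie in the open unit disc.*

*Proof.* The product of the roots lies in $[0,1)$, and the polynomial is positive at $\pm1$. □

### 2.2. Algorithm

The following is the method of [10] with constant inertia.

**Algorithm 1.** Fix $r>0$, $\sigma,\beta\in(0,1)$, $\lambda\in[0,1)$ and $x_0\ne x_1$. For $k\ge1$ put
$$v_k=x_k-x_{k-1},\qquad u_k=x_k+\lambda v_k.$$
If $F(u_k)=0$, set $x_j=u_k$ for all $j>k$. Otherwise let $\theta_1=1$ and
$$\theta_k=\frac{\|v_k\|^2}{\langle F(x_k)-F(x_{k-1}),v_k\rangle+r\|v_k\|^2}\qquad(k\ge2).$$
When $v_k=0$, the quotient is formed from $u_k,u_{k-1}$ instead. Let $t_k$ be the first of $\theta_k,\beta\theta_k,\beta^2\theta_k,\dots$ for which $z_k=u_k-t_kF(u_k)$ satisfies
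$$\langle F(z_k),u_k-z_k\rangle\ge\sigma\|u_k-z_k\|^2.\tag{2.2}$$
Then set
$$x_{k+1}=u_k-\frac{\langle F(z_k),u_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k).$$

**Remark 2.3.**

(i) Inequality (2.2) is the line search of [10] multiplied by the step length. As in [10, Section 4], the full spectral step is tried first.

(ii) If $F$ is $L$-Lipschitz, (2.2) holds for every step of length at most $1/(L+\sigma)$. Hence $t_k\ge\min\{1,1/(L+r),\beta/(L+\sigma)\}$.

(iii) For $k\ge2$, multiplying $F$ by a constant has the same effect as dividing $r$ and $\sigma$ by it. Thus $L\to\infty$ is the regime of small $r$ and $\sigma$.

## 3. Convergence property

Two lemmas precede the main theorem of this section. We translate a zero of $F$ to the origin and consider indices with $F(u_k)\neq0$. Write
$$e_k=u_k-x_{k+1},\qquad p_k=\langle e_k,x_{k+1}\rangle,\qquad w_k=v_{k+1}-v_k.$$
Then
$$w_k=-(1-\lambda)v_k-e_k,\qquad \|u_k\|^2=\|x_{k+1}\|^2+2p_k+\|e_k\|^2.\tag{3.1}$$

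**Lemma 3.1.** *We have $p_k\ge0$, and hence $\|e_k\|\le\|u_k\|$. If $F$ is $L$-Lipschitz and satisfies (2.1), then for some $c_0>0$ independent of $k$,*
$$p_k\ge\frac\sigma L\|u_k-z_k\|^2,\qquad p_k\ge\sqrt{\frac\mu L}\,\|e_k\|\|z_k\|,\qquad p_k\ge c_0\|u_k\|^2.\tag{3.2}$$

*Proof.* We have $e_k=\gamma_kF(z_k)$ with $\gamma_k=\langle F(z_k),u_k-z_k\rangle/\|F(z_k)\|^2>0$. Also $x_{k+1}-z_k\perp e_k$. Therefore $p_k=\gamma_k\langle F(z_k),z_k\rangle\ge0$.

The second bound in (2.1), together with (2.2), gives the first inequality of (3.2). The geometric mean of the two bounds in (2.1) gives the second. The third follows from the first, from $\|u_k-z_k\|\ge t_k\mu\|u_k\|$, and from Remark 2.3(ii). □

**Lemma 3.2.** *Put $Y_k=\langle v_k,x_{k-1}\rangle$ and*
$$E_k=\|x_k\|^2-\lambda\|x_{k-1}\|^2+(1-\lambda)\|v_k\|^2,\qquad V_k=E_k-\delta Y_k-\frac{\delta\lambda}2\|v_k\|^2.$$
*Then*
$$E_{k+1}-E_k=\delta\|v_k\|^2-\lambda\|w_k\|^2-2p_k,\tag{3.3}$$
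$$V_{k+1}-V_k=-\delta\langle w_k,u_k\rangle-\lambda\Big(1+\frac\delta2\Big)\|w_k\|^2-2p_k.\tag{3.4}$$
*If $1/3\le\lambda\le2/5$, then also*
$$Y_{k+1}\le\lambda Y_k+3\|w_k\|^2,\tag{3.5}$$
$$-\langle w_k,u_k\rangle\le(1-\lambda)Y_k+p_k+5\|w_k\|^2+6\|e_k\|^2.\tag{3.6}$$

*Proof.* Substituting
$$\|u_k\|^2=(1+\lambda)\|x_k\|^2-\lambda\|x_{k-1}\|^2+\lambda(1+\lambda)\|v_k\|^2,$$
$$\|e_k\|^2=(1-\lambda)\|v_{k+1}\|^2-\lambda(1-\lambda)\|v_k\|^2+\lambda\|w_k\|^2$$
into (3.1) gives (3.3). Identity (3.4) then follows from
$$Y_{k+1}-Y_k=\langle w_k,x_k\rangle+\|v_k\|^2,\qquad\|v_{k+1}\|^2-\|v_k\|^2=2\langle w_k,v_k\rangle+\|w_k\|^2.$$

Since $\langle v_{k+1},x_{k+1}\rangle=\lambda\langle v_k,x_{k+1}\rangle-p_k$, we have
$$\begin{aligned}Y_{k+1}-\lambda Y_k&=-(1-2\lambda)\|v_k\|^2-(2-\lambda)\langle v_k,w_k\rangle-\|w_k\|^2-p_k\\&\le\Big(\frac{(2-\lambda)^2}{4(1-2\lambda)}-1\Big)\|w_k\|^2,\end{aligned}$$
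which gives (3.5). Finally, by (3.1),
$$-\langle w_k,u_k\rangle=(1-\lambda)Y_k+(1-\lambda^2)\|v_k\|^2+p_k+\|e_k\|^2$$
and $(1-\lambda)^2\|v_k\|^2\le2\|w_k\|^2+2\|e_k\|^2$. As $(1+\lambda)/(1-\lambda)\le7/3$, we obtain (3.6). □

**Theorem 3.3.** *Let $F$ be continuous and monotone with $F(x^*)=0$, and let $\{x_k\}$ be generated by Algorithm 1.*

(i) *If $\lambda\le1/3$, then $\|x_k-x^*\|\le4\max\{\|x_0-x^*\|,\|x_1-x^*\|\}$ for all $k$.*

(ii) *Suppose that $F$ is $L$-Lipschitz and satisfies (2.1), as is the case for $F\in\mathcal F^n_{\mu,L}$. If*
$$\lambda\le\frac13+\sqrt{\frac{8\sigma}{27L}}\ \Big[1-25\sqrt{\frac\sigma\mu}\Big]_+,\tag{3.7}$$
*then $\{x_k\}$ converges R-linearly to $x^*$.*

*Proof.* Take $x^*=0$. If $F(u_k)=0$ for some $k$, then (ii) is immediate. The identities above remain valid at that step with $e_k=0$, so the proof of (i) is unaffected.

First let $\lambda\le1/3$. Then
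$$E_k=(1-\lambda)\|x_k\|^2+2\lambda\langle x_k,v_k\rangle+(1-2\lambda)\|v_k\|^2$$
is positive definite in $(x_k,v_k)$, and $E_k\ge\frac13\|x_k\|^2$. By (3.3), $E_k\le E_1\le5\max\{\|x_0\|,\|x_1\|\}^2$, which proves (i).

Under the hypotheses of (ii), (3.2) and (3.3) give
$$E_{k+1}-E_k\le-(1-3\lambda)\|v_k\|^2-\lambda\|w_k\|^2-2c_0\|u_k\|^2.$$
By (3.1), $(1-\lambda)\|v_k\|\le\|w_k\|+\|u_k\|$. Hence $E_{k+1}\le(1-c)E_k$ for some $c>0$.

Now let $\lambda>1/3$, and put $q=\sigma/L$ and $\eta=\sqrt{\sigma/\mu}$. By (3.7), $\eta<1/25$ and $\delta\le\sqrt{8q/3}\,(1-25\eta)$. Therefore
$$\delta\le\delta\sqrt{L/\mu}\le\tfrac53\eta(1-25\eta)\le\tfrac1{60}.\tag{3.8}$$
In particular $\lambda<2/5$. Expanding the definition of $V_k$,
$$V_k=(1-\lambda)\Big(\|x_k\|^2+\langle x_k,v_k\rangle+\frac{3\lambda}2\|v_k\|^2\Big).$$
So $\Phi_k:=V_k+\delta[Y_k]_+$ lies between two positive multiples of $\|x_k\|^2+\|v_k\|^2$. From (3.4) and (3.5),
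$$\Phi_{k+1}-\Phi_k\le-\delta\langle w_k,u_k\rangle-\delta(1-\lambda)[Y_k]_+-\big(\tfrac13-3\delta\big)\|w_k\|^2-2p_k.\tag{3.9}$$

*Case 1: $p_k\ge6\delta\|e_k\|^2$.* Inserting (3.6) into (3.9) gives
$$\Phi_{k+1}-\Phi_k\le-\big(\tfrac13-8\delta\big)\|w_k\|^2-(1-\delta)p_k\le-\tfrac15\|w_k\|^2-\tfrac12c_0\|u_k\|^2.$$

*Case 2: $p_k<6\delta\|e_k\|^2$.* By (3.2) and (3.8),
$$\|z_k\|\le6\delta\sqrt{L/\mu}\,\|e_k\|\le10\eta\|u_k\|.$$
Thus $p_k\ge q(1-10\eta)^2\|u_k\|^2$, and (3.9) yields
$$\Phi_{k+1}-\Phi_k\le\delta\|w_k\|\|u_k\|-\big(\tfrac13-3\delta\big)\|w_k\|^2-2q(1-10\eta)^2\|u_k\|^2.$$
The right side is negative definite in $(\|w_k\|,\|u_k\|)$, because $9\delta\le15\eta$ and so
$$\frac{8q}3(1-9\delta)(1-10\eta)^2>\frac{8q}3(1-25\eta)^2\ge\delta^2.$$

In both cases $\Phi_{k+1}-\Phi_k\le-c(\|w_k\|^2+\|u_k\|^2)$ with $c>0$ independent of $k$. As before, $\|w_k\|+\|u_k\|$ controls $\|v_k\|$ and $\|x_k\|$. Hence $\Phi_k$ decreases geometrically. □

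The next statement shows that a less accurate step behaves as one would expect.

**Proposition 3.4.** *Let $\alpha\in(0,1)$, and replace $\theta_k$ by $\alpha\theta_k$ for $k\ge2$. There is $\varepsilon>0$, depending only on $\alpha$, with the following property. If $L-\mu+r+\sigma\le\varepsilon\mu$, the modified method converges R-linearly for every $F\in\mathcal F^n_{\mu,L}$ and every $\lambda\in[0,1)$.*

*Proof.* Take $x^*=0$. By Lemma 2.1, $F(x)/\mu=x+O(\varepsilon\|x\|)$ and $\mu\theta_k=1+O(\varepsilon)$. So the first trial point $z$ and the vector $F(z)/\mu$ both equal $(1-\alpha)u_k+O(\varepsilon\|u_k\|)$. For small $\varepsilon$ this point satisfies (2.2), and
$$x_{k+1}=(1-\alpha)u_k+O(\varepsilon\|u_k\|).$$

By Lemma 2.2, the recursion without the error term is a strict contraction of $(x_{k-1},x_k)$ in a quadratic norm. This norm, obtained from the Lyapunov equation, depends continuously on $\lambda\in[0,1]$. By compactness the contraction survives the error term for small $\varepsilon$, uniformly in $\lambda$. □

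## 4. Divergence results

In this section $1/3<\lambda<1$. We first show that (3.7) is asymptotically sharp, and then turn to linear systems.

### 4.1. Strongly convex functions

Identify $\mathbb R^2$ with $\mathbb C$. Let $\phi_*=\sqrt{\delta/(2\lambda)}\le1$, and let $\phi$ be the largest number of the form $\pi/(2N)$, $N\in\mathbb N$, not exceeding $\phi_*$. Then
$$\phi_*/2\le\phi\le\pi/4,\qquad\phi_*-\phi=O(\phi_*^2),\qquad\delta/8\le\phi^2\le3\delta/2.$$
In this subsection, implied constants are absolute. Consider the real-linear recursion
$$U_k=(1+\lambda)e^{i\phi}X_k-\lambda e^{2i\phi}X_{k-1},\qquad X_{k+1}=\operatorname{Re}U_k+i\epsilon\operatorname{Im}U_k.\tag{4.1}$$

**Lemma 4.1.** *There are absolute constants $c,\epsilon_0\in(0,1/6)$ and $C_1>0$ such that the following hold for $0\le\epsilon\le\epsilon_0$.*

(i) *The map $(X_{k-1},X_k)\mapsto(X_k,X_{k+1})$ of $\mathbb R^4$ has a simple eigenvalue $R>0$ exceeding the moduli of all other eigenvalues.*

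(ii) *There is a solution $X_k=R^kX$ with $0\le\arg X<c\phi$. The angle $\psi=\arg U_k$ is continuous in $\epsilon$ and lies in $[3c\phi,(1-3c)\phi]$.*

(iii) *If $\epsilon(1-\epsilon)\sin^2\psi\le\frac38\delta^2(1+C_1\delta)^{-2}$, then $R>1$.*

*Proof.* For uniformity we work on the compact set
$$\mathcal K=\{(\lambda,\phi):1/3\le\lambda\le1,\ \phi_*/2\le\phi\le\min\{\phi_*,\pi/4\}\}.$$
Put $c_1=(1+\lambda)\cos\phi$, $c_2=\lambda\cos2\phi$ and $y=1-\cos\phi\le\delta/(4\lambda)$. On $\mathcal K$ we have $0\le c_2<1$ and
$$g:=c_1-c_2-1=y(\delta-2\lambda y)\ge0,$$
with $g>0$ for $\lambda>1/3$.

For $\epsilon=0$ the eigenvalues are $0,0$ and the roots of $\zeta^2-c_1\zeta+c_2$. These roots are $R_0\ge1$ and $c_2/R_0<1$. Compactness gives (i), with $R\to R_0$ uniformly on $\mathcal K$ as $\epsilon\to0$. Since $2c_2/c_1<1$ on $\mathcal K$, we may also assume $R>2c_2/c_1$.

Write
$$P=P(R)=\frac{c_1}R-\frac{c_2}{R^2},\qquad S=\frac{(1+\lambda)\sin\phi}R-\frac{\lambda\sin2\phi}{R^2}=\Big(P-\frac\lambda{R^2}\Big)\tan\phi.$$
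As $P(R_0)=1$, we may assume $\epsilon P<1$. The eigenvector equations for $X=\xi_1+i\xi_2$ are
$$\xi_1=P\xi_1-S\xi_2,\qquad\xi_2=\epsilon(S\xi_1+P\xi_2).$$
Thus $\xi_1\ne0$. Normalizing $\xi_1=1$, we get
$$X=1+i\epsilon\tan\psi,\qquad\tan\psi=\frac{P-\lambda/R^2}{1-\epsilon P}\tan\phi,\qquad P-1=\epsilon(1-\epsilon P)\tan^2\psi.\tag{4.2}$$
At $\epsilon=0$ the factor multiplying $\tan\phi$ is $1-\lambda/R_0^2$, which stays in a compact subset of $(0,1)$. This proves (ii) for suitable $c$ and small $\epsilon_0$.

For (iii), put $y_*=\delta/(4\lambda)=\phi_*^2/2$. Then $1/5\le y/y_*\le1$ and $1-y/y_*=O(\sqrt\delta)$. Moreover
$$g\cos^2\phi=\frac38\delta^2\cdot\frac{\big(1-(1-y/y_*)^2\big)\cos^2\phi}{1+\delta}.$$
The last fraction is $1-O(\delta)$ and is bounded away from zero. It therefore exceeds $(1+C_1\delta)^{-2}$ for a suitable $C_1$.

By (4.2), $P\ge1$. Under the hypothesis of (iii) it follows that
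$$P(R)-1\le\frac{\epsilon(1-\epsilon)\sin^2\psi}{\cos^2\phi}<g=P(1)-1.$$
The function $P$ decreases on $(2c_2/c_1,\infty)$, which contains both $1$ and $R$. Hence $R>1$. □

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $r>0$, $\sigma,\beta\in(0,1)$ and $0<\mu<L$, and suppose that*
$$\frac13+\sqrt{\frac{8\sigma}{27L}}+C\,\frac{r+\sigma}L\le\lambda<1,\qquad L-\mu\ge C\,\frac{r+\sigma}{3\lambda-1}.\tag{4.3}$$
*Then there are $F\in\mathcal F^n_{\mu,L}$ with $F(0)=0$, a number $R>1$, and a nonempty open cone of pairs $(x_0,x_1)$ from which Algorithm 1 satisfies $\|x_k\|^{1/k}\to R$.*

*Proof.* *Step 1: the function.* Let $a\ge L/2$. By Lemma 4.1(ii), $\sin^2\psi$ is comparable to $\delta$. By (4.3), $\sigma/(a\delta)\le1/C$. So for large $C$ the intermediate value theorem provides $\epsilon\in(0,\epsilon_0]$ with
$$\epsilon(1-\epsilon)\sin^2\psi=\frac\sigma a,\qquad\text{and then}\qquad a\epsilon=O\Big(\frac\sigma\delta\Big).\tag{4.4}$$

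Fix a smooth function $\chi$ that equals $1$ on $[2c,1-2c]$ and vanishes outside $[c,1-c]$. Let $G$ be the $\phi$-periodic function given by
$$G(\vartheta)=\chi(\vartheta/\phi)\big(r-(a+r)\epsilon\sin^2\vartheta\big),\qquad0\le\vartheta\le\phi.$$
On $\mathbb C\times\mathbb R^{n-2}$ define
$$f(x,x')=\tfrac12|x|^2\big(a+G(\arg x)\big)+\tfrac12(a+r)\|x'\|^2,\qquad F=\nabla f.$$
The map $F$ is continuous and positively homogeneous, and it commutes with rotation of $x$ by $\phi$.

For $x\ne0$, the Hessian of $\frac12|x|^2G(\arg x)$ in the polar frame is
$$\begin{pmatrix}G&G'/2\\G'/2&G+G''/2\end{pmatrix}.$$
Its norm is $O(r/\phi^2+a\epsilon)$. Consequently
$$\|\nabla^2f-aI\|\le\Delta:=C_2(r+\sigma)/\delta,$$
with $C_2$ absolute and, in particular, independent of $a$.

Now choose $a\in[L-2\Delta,L-\Delta]$ so that $a+\sigma$ is not an integer power of $\beta$. If $C\ge3C_2$, then (4.3) gives $a\ge L/2$ and $\mu\le a-\Delta$. Also $a+\Delta\le L$. Hence $F\in\mathcal F^n_{\mu,L}$.

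*Step 2: $R>1$.* Put $\delta_*=\sqrt{8\sigma/(3L)}$. By (4.4) and Lemma 4.1(iii), it suffices to have $\delta\sqrt{a/L}\ge\delta_*(1+C_1\delta)$. Since $\sqrt{a/L}\ge1-2\Delta/L$, this follows from
$$\delta(1-C_1\delta_*)\ge\delta_*+2C_2(r+\sigma)/L.$$
By (4.3), $\delta\ge\delta_*+3C(r+\sigma)/L$. As $\delta<2$, we also have $C_1\delta_*\le1/2$ for large $C$. So the left side is at least
$$\delta_*-\frac{8C_1\sigma}{3L}+\frac{3C(r+\sigma)}{2L},$$
which is enough when $C$ is large.

*Step 3: the orbit.* Let $k\ge2$. Consider pairs in the plane $x'=0$, written as $x_j=e^{-ij\phi}X_j$, with $(X_{k-1},X_k)$ near the ray through $(X,RX)$. The function $G$ vanishes near the arguments of $x_{k-1}$ and $x_k$. So $F(x)=ax$ at both points, and $\theta_k=1/(a+r)$.

Rotate by $e^{i(k+1)\phi}$, so that $u_k$ becomes $U_k$. Near this point
$$f=\tfrac12(a+r)\big(|x|^2-\epsilon(\operatorname{Im}x)^2\big).$$
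The first trial point is therefore $z=i\epsilon\operatorname{Im}U_k$. Its argument is $N\phi$, so $F(z)=az$. On the ray itself, (4.4) gives
$$\langle F(z),U_k-z\rangle=a\epsilon(1-\epsilon)(\operatorname{Im}U_k)^2=\sigma|U_k|^2>\sigma|U_k-z|^2.$$
Thus $z$ is accepted on the ray and near it. The projection of $U_k$ onto the horizontal line through $z$ is the point $X_{k+1}$ of (4.1).

In the full space, one step in the rotating frame is therefore a smooth, positively homogeneous map near the ray. Let a prime denote the last $n-2$ coordinates. We have $\theta_k=1/(a+r)+O(\|v_k'\|^2)$ and $z_k'=(1-\theta_k(a+r))u_k'$. So the derivative of this map on the ray is the direct sum of (4.1) and
$$x'_{k+1}=(1+\lambda)x'_k-\lambda x'_{k-1}.$$
The latter has eigenvalues $1$ and $\lambda$, so $R$ remains simple and strictly dominant.

The induced map on the unit sphere thus has an attracting fixed point. Its basin gives an open cone $\mathcal C$ of pairs $(x_1,x_2)$ from which $\|x_{k+1}\|/\|x_k\|\to R$.

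*Step 4: the first iteration.* Put $x_1=e^{-i\phi}RX$ and $\bar x=e^{-2i\phi}R^2X$, so that $(x_1,\bar x)\in\mathcal C$. On the line $\mathbb R\bar x$ we have $F(x)=ax$. For nonzero $u_1$ on this line, a step $t$ is accepted exactly when $t(a+\sigma)\le1$. Hence $x_2=(1-t_1a)u_1$, where $1-t_1a>0$ and $t_1$ does not depend on $u_1$.

Choose $x_0$ so that $u_1=\bar x/(1-t_1a)$. Then $x_0\ne x_1$ and $x_2=\bar x$. By the choice of $a$, none of the line search tests is an equality. So $(x_1,x_2)$ depends continuously on $(x_0,x_1)$ near this pair, and an open set of starting pairs is mapped into $\mathcal C$. By homogeneity this set may be taken to be a cone. □

**Corollary 4.3.** *If $n\ge2$ and $L-\mu\ge C(r+\sigma)\sqrt{L/\sigma}$, then*
$$\sqrt{\frac{8\sigma}{27L}}\Big[1-25\sqrt{\frac\sigma\mu}\Big]_+\le\Lambda_n(\mu,L)-\frac13\le\sqrt{\frac{8\sigma}{27L}}+C\,\frac{r+\sigma}L.$$
*In particular, (1.2) holds for every fixed $L/\mu>1$.*

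*Proof.* The lower bound is Theorem 3.3(ii). The first condition in (4.3) gives $3\lambda-1\ge\sqrt{\sigma/L}$, so the second follows from our hypothesis. Theorem 4.2 then gives the upper bound. □

### 4.2. Symmetric positive definite systems

Let $F(x)=(aI+\sqrt a\,B)x$ with $B$ symmetric. As $a\to\infty$, the accepted full spectral steps of Algorithm 1 tend to a recursion governed by $B$ alone. We construct a growing, self-similar solution of that recursion.

**Lemma 4.4.** *For each $\lambda\in(1/3,1)$ there are a real inner product space $\mathcal H$, a symmetric operator $B:\mathcal H\to\mathcal H$, a number $R>1$, and linearly independent vectors $X_1,X_2,\dots$ with $\|X_{k+1}\|=R\|X_k\|$, such that the following holds. For each $k\ge2$ there are $c_k>0$ and $\rho_k\in\mathbb R$ for which $D_k=X_k-X_{k-1}$ and $U_k=X_k+\lambda D_k$ satisfy*
$$X_{k+1}=U_k-c_k(\rho_k-B)U_k,\tag{4.5}$$
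$$\langle U_k-X_{k+1},X_{k+1}\rangle=0,\qquad\langle(B-\rho_k)D_k,D_k\rangle=0.\tag{4.6}$$

*Proof.* The construction has three parameters: $h>0$, $\gamma>0$ and $b\in(0,1)$. We satisfy (4.5) for all of their values. We then choose $\gamma$ and $b$, for small $h$, so that (4.6) holds.

*Step 1: the space.* Let $\mathcal H$ consist of the holomorphic functions on $\operatorname{Re}s>0$ that are real on the real axis and have Gaussian decay in $\operatorname{Im}s$ on every closed vertical strip. Define
$$\langle\varphi_1,\varphi_2\rangle=\int_{\mathbb R}\varphi_1(\gamma h+i\tau)\,\varphi_2(\gamma h-i\tau)\,d\tau,\qquad(B\varphi)(s)=\varphi(s+h).$$
Since $\varphi(\bar s)=\overline{\varphi(s)}$, this is a real inner product. Shifting the contour by $h$ shows that $B$ is symmetric.

*Step 2: the recursion.* Put
$$\omega(s)=(1+\lambda)e^{-s}-\lambda e^{-2s},\qquad m(s)=\frac1{\omega(s)},\qquad\nu(s)=\frac{e^s-1}{(1+\lambda)e^s-\lambda}.$$
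Then
$$m(s)-b=\frac{e^s}{1+\lambda}Q(e^{-s}),\qquad Q(\zeta)=\frac{1-b(1+\lambda)\zeta+b\lambda\zeta^2}{1-\lambda\zeta/(1+\lambda)}.$$
By Lemma 2.2, $Q$ has neither zeros nor poles in the closed unit disc. So $\log Q(\zeta)=\sum_{j\ge1}q_j\zeta^j$, where the $q_j$ are real and decay geometrically, locally uniformly in $b$. The function
$$\Omega(s)=\exp\Big(\frac{s^2}{2h}-\sum_{j\ge1}\frac{q_je^{-js}}{1-e^{-jh}}\Big)$$
belongs to $\mathcal H$ and satisfies
$$\Omega(s+h)=(1+\lambda)e^{h/2}\big(m(s)-b\big)\Omega(s).$$

Set $X_k=e^{(k-1)s}m\,\Omega$. These vectors are linearly independent, and $\|X_{k+1}\|=R\|X_k\|$ with $R=e^{\gamma h}>1$. Also
$$U_k=e^{ks}\Omega,\qquad X_{k+1}=mU_k,\qquad D_k=\nu U_k.$$
With $c_k=e^{-(k+1/2)h}/(1+\lambda)$ and $\rho_k=(1-b)/c_k$, we get
$$c_kBU_k=(m-b)U_k,\qquad c_kBD_k=\nu(s+h)(m-b)U_k.$$
The first identity gives (4.5).

Let $\mathbb E$ denote the mean over $s=\gamma h+i\tau$ with density proportional to $|\Omega(s)|^2$. For every $k$, the two conditions (4.6) are equivalent to $J_1=J_2=0$, where
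$$J_1=\mathbb E\big[|m|^2(\operatorname{Re}\omega-1)\big],$$
$$J_2=\mathbb E\operatorname{Re}\Big[|\nu|^2(m-1)+\overline{\nu(s)}\big(\nu(s+h)-\nu(s)\big)(m-b)\Big].$$

*Step 3: concentration.* Restrict $(\gamma,b)$ to a compact subset of $(0,\infty)\times(0,1)$; all estimates are uniform on it. The density is proportional to $e^{-H_h(\tau)/h}$, where
$$H_h(\tau)=\tau^2-2\sum_j\frac{hq_je^{-j\gamma h}}{1-e^{-jh}}(1-\cos j\tau)=H_0(\tau)+O(h\tau^2),$$
$$H_0(\tau)=\tau^2-2\sum_j\frac{q_j}j(1-\cos j\tau).$$

The function $\frac12H_0'(\tau)=\tau-\sum_jq_j\sin j\tau$ is the continuous argument of $m(i\tau)-b$ that vanishes at $0$. For $0<\tau<\pi$,
$$\operatorname{Im}m(i\tau)=\frac{(1+\lambda-2\lambda\cos\tau)\sin\tau}{|\omega(i\tau)|^2}>0,$$
so this argument lies in $(0,\pi)$ there. It is odd, equals $\pi$ at $\pi$, and increases by $2\pi$ over each period. Hence $H_0'>0$ on $(0,\infty)$.

Furthermore, $H_0(\tau)-\tau^2$ is bounded, and
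$$H_0''(0)=\frac{2m'(0)}{1-b}=\frac1y,\qquad y:=\frac{1-b}{2(1-\lambda)}.$$
It follows that $H_h(\tau)$ is at least a fixed positive multiple of $\tau^2$ for small $h$. Rescaling $\tau$ by $\sqrt h$ and using dominated convergence, we obtain as $h\to0$
$$\mathbb E\tau^2=yh+o(h),\qquad\mathbb E\tau^4=3y^2h^2+o(h^2),\qquad\mathbb E|\tau|^j=O(h^{j/2}).\tag{4.7}$$

*Step 4: the two conditions.* Put $m_1=1-\lambda$, $m_2=m_1^2+\delta/2$ and $\nu_2=-\frac12-\lambda$. Up to terms $O(s^3)$,
$$\omega=1-m_1s-\tfrac\delta2s^2,\qquad m=1+m_1s+m_2s^2,\qquad\nu=s+\nu_2s^2.$$
All derivatives of these three functions are bounded on $0\le\operatorname{Re}s\le1$. With $\varrho=\sqrt h+|\tau|$, the integrand of $J_1$ is therefore
$$-m_1\gamma h+\tfrac\delta2\tau^2+O(\varrho^3).$$

For $J_2$ we use
$$\overline{\nu(s)}=-i\tau+\gamma h-\nu_2\tau^2+O(\varrho^3),$$
$$\frac{\nu(s+h)-\nu(s)}h\,(m-b)=(1-b)+i\tau\big(2\nu_2(1-b)+m_1\big)+O(\varrho^2).$$
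These show that the integrand of $J_2$ is
$$\tau^2(m_1\gamma h-m_2\tau^2)+h\big[(1-b)(\gamma h+\nu_2\tau^2)+m_1\tau^2\big]+O(\varrho^5).$$
By (4.7) and $1-b=2m_1y$,
$$\frac{J_1}h\to\frac{\delta y}2-m_1\gamma,\qquad\frac{J_2}{h^2y}+\frac{3J_1}h\to m_1\big(1-(4-\lambda)y\big).$$

The limit is an invertible affine function of $(\gamma,y)$. It vanishes at
$$\gamma=\frac{3\lambda-1}{2(1-\lambda)(4-\lambda)}>0,\qquad y=\frac1{4-\lambda},$$
which corresponds to $b=(2+\lambda)/(4-\lambda)\in(0,1)$. The left sides are continuous in $(\gamma,y)$ and converge uniformly near this point. By Brouwer's theorem they have a common zero there for all small $h$. Fixing one such $h$ completes the proof. □

**Theorem 4.5.** *Let $1/3<\lambda<1$, $r>0$ and $\sigma,\beta\in(0,1)$. There are $R=R(\lambda)>1$ and $c=c(\lambda,\beta)>0$ with the following property. For every $n\ge2$ and every $\kappa>1$, there are a symmetric positive definite $n\times n$ matrix $A$ of condition number less than $\kappa$, and nonzero starting points, such that Algorithm 1 applied to $F(x)=Ax$ satisfies*
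$$\|x_k\|\ge cR^k\max\{\|x_0\|,\|x_1\|\},\qquad1\le k\le n.$$

*Proof.* Take the objects of Lemma 4.4. Identify $W=\operatorname{span}\{X_1,\dots,X_n\}$ isometrically with $\mathbb R^n$, and let $B_n$ be the compression of $B$ to $W$. For $2\le k<n$, (4.5) shows that $BU_k\in W$. So (4.5) and (4.6) hold with $B_n$ in place of $B$.

For $\ell\in\mathbb N$ let
$$a=\beta^{1/2-\ell},\qquad A=aI+\sqrt a\,B_n.$$
For large $\ell$ the matrix $A$ is positive definite, and its condition number tends to one. Put $x_1=X_1$, and choose $x_0$ so that $u_1=X_2/(1-\sqrt\beta)$. We claim that $x_k\to X_k$ for $k\le n$ as $\ell\to\infty$.

In the first iteration, a trial step $t=\beta^j$ with $j<\ell$ has $ta\ge\beta^{-1/2}$. For large $\ell$ the matrix $I-tA$ is then negative definite, so the step is rejected. The step $\beta^\ell$ has $ta=\sqrt\beta$ and is accepted for large $\ell$. Therefore $x_2\to(1-\sqrt\beta)u_1=X_2$.

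Suppose that $(x_{k-1},x_k)\to(X_{k-1},X_k)$, where $2\le k<n$. By (4.6),
$$\theta_k^{-1}=a+\sqrt a\,\big(\rho_k+o(1)\big)+r.$$
For the first trial point $z=u_k-\theta_kAu_k$, both $\sqrt a\,z$ and $Az/\sqrt a$ consequently tend to
$$(\rho_k-B_n)U_k=(U_k-X_{k+1})/c_k\ne0.$$

Divide (2.2) by $\sqrt a$. By (4.6) its left side tends to $\|U_k-X_{k+1}\|^2/c_k>0$, while its right side tends to zero. So $z$ is accepted for large $\ell$. Then $x_{k+1}$ tends to the projection of $U_k$ onto $(U_k-X_{k+1})^\perp$, which is $X_{k+1}$ by (4.6). This proves the claim.

For large $\ell$ we thus have $\|x_k\|\ge\frac12R^{k-1}\|X_1\|$ for $1\le k\le n$. Since $\|x_0\|/\|X_1\|$ depends only on $\lambda$ and $\beta$, the theorem follows. □

## 5. Conclusion

A condition number close to one does not protect the inertial spectral gradient projection method. In dimension at least two and for fixed $L/\mu>1$, the room above $1/3$ is $\sqrt{8\sigma/(27L)}+O(1/L)$ as $L\to\infty$, and it is supplied by the line search. In particular, the value $\lambda=0.4$ used in the experiments of [10] fails on some strongly convex problems in the plane whose condition number is arbitrarily close to one. For linear systems, $1/3$ separates a uniformly bounded error from an amplification that is exponential in the dimension. On sufficiently well-conditioned problems with $\mu$ large relative to $r$ and $\sigma$, shortening the spectral step removes the instability.

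The growth in Theorem 4.5 is established for $n$ iterations only, and the matrix depends on $n$. Whether the method can diverge on a single symmetric positive definite matrix when $\lambda$ is slightly larger than $1/3$ is left open.
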